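# Unbiased Likelihood Estimation with a Minimax Number of Kernel Evaluations via Sparse Permutation Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-negative unbiased likelihood estimates permit exact Bayesian inference when a latent distribution can only be simulated. Permutation counting expresses such an estimate as a permanent. For $n$ observations and a black-box response kernel, existing estimators of this permanent evaluate the kernel on the order of $n^2$ times or more, as does ordinary Monte Carlo. We determine how many evaluations are needed. Suppose that the latent variables are i.i.d. and that each response has at most $K$ categories, or has a density under an envelope of mass $K$. Let $\Gamma\le n$ be the log-determinant effective dimension of the model. We construct an estimator which is non-negative and unbiased for every data set. For data drawn from the model, its mean squared relative error is at most $\delta^2$. Given a bound $\gamma\ge\max(1,\Gamma)$, it uses $O(Kn/\delta^2)$ latent draws and on average $O(Kn\gamma/\delta^2)$ evaluations. Conversely, for binary responses, small $\delta$ and $4\log(1+n)\le\gamma\le n$, every equally accurate algorithm, biased or not, needs on the order of $n\gamma/\delta^2$ evaluations for some model with $\Gamma\le\gamma$. At fixed accuracy, our estimator needs $o(n^2)$ evaluations for any fixed model of this kind with i.i.d. observations. For uniformly analytic kernels on a cube of fixed dimension, its expected running time is $n(\log n)^{O(1)}$, whatever the latent distribution.

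**MSC2020 subject classifications:** Primary 65C05, 62F15; secondary 15A15, 68Q25.

**Keywords:** latent variable models, permanents, pseudo-marginal methods, polychotomous responses, effective dimension, query complexity.

## 1 Introduction

Censored event times, discrete choices and observations from a mixture all arise by passing independent latent variables through a response mechanism. Their likelihood is a product of $n$ integrals against one latent distribution $P$. When $P$ is produced by a simulator or by a complicated nonparametric prior, these integrals may be unavailable. Exact inference remains possible if the product can be replaced by a non-negative unbiased estimate, either in importance sampling or in the pseudo-marginal algorithm (Beaumont, 2003; Andrieu and Roberts, 2009).

The difficulty is the cost. The relative error of the product must stay bounded (Doucet et al., 2015), so ordinary Monte Carlo spends about $n$ draws on each integral and about $n^2$ in all. Correlated and block pseudo-marginal methods reduce the cost of an iteration to about $n^{3/2}$, or $n^{7/6}$ with quasi-Monte Carlo (Deligiannidis et al., 2018; Tran et al., 2016). They need control of the random numbers behind $P$, and they stabilise likelihood ratios rather than the likelihood itself.

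Another approach is to let all observations share one sample from $P$ and to average over the ways of matching them. The average is a permanent. Christensen (2024) showed that this permanent is computable in polynomial time for binary threshold responses, and asked for an efficient and accurate way of estimating it for interval censored and polychotomous responses. Exact computation is #P-complete already for intervals (Liu and Meng, 2026), and the general approximation scheme of Jerrum et al. (2004) takes about $n^3$ operations in its recent improved form (Chen et al., 2026). The work closest to ours is that of Lee et al. (2019), who adapted the sequential permanent estimator of Kuznetsov (1996). They proved that $O(n)$ latent draws suffice for data generated by the model. As they point out, their estimator still evaluates the response kernel on the order of $n^2$ times. The obvious shortcuts lose exactness. Low-rank approximations are biased, control variates can give negative values, and negative values cannot in general be removed without bias (Jacob and Thiery, 2015).

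Here we show that the number of evaluations is governed by an effective dimension $\Gamma$ of the model. For responses with a bounded number of categories, or with an integrable envelope, Theorem 3.1 gives a non-negative unbiased estimator which has relative error $\delta$ for data drawn from the model. It uses on average $O(n\gamma/\delta^2)$ evaluations when a bound $\gamma\ge\max(1,\Gamma)$ is known. Without such a bound, a factor of order $\log^2(2+\Gamma)$ is lost. The estimator uses no geometry on the latent space, no density for $P$ and no basis of functions. Theorem 5.1 shows that the order $n\gamma/\delta^2$ cannot be improved over the class $\Gamma\le\gamma$, for small $\delta$ and $4\log(1+n)\le\gamma\le n$, even by biased methods. In this minimax sense, unbiasedness and non-negativity cost only a constant factor.

The idea is to evaluate only a few rows of the matrix in full. Every other row is averaged with sparse non-negative weights which are exact on the span of those few. A cheap random test selects a row for full evaluation with a probability comparable to the variance it would otherwise contribute. This ties the total variance to the number of selected rows, and a determinant argument ties that number to $\Gamma$.

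Section 2 describes the model and the role of unbiased estimates in posterior inference. Section 3 constructs and analyses the estimator. Section 4 bounds $\Gamma$ in examples, Section 5 proves the lower bounds, and Section 6 discusses limitations.

## 2 Construction

### 2.1 Model

All spaces are standard Borel. Let $X_1,\dots,X_n$ be independent draws from a distribution $P$ on $\mathcal X$. Given these, the responses $Y_i$ are independent, with densities $k_i(\cdot\mid X_i)$ relative to measures $\nu_i$. Thresholds and covariates enter through the index $i$. We assume throughout that

$$0\le k_i\le1\qquad\text{and}\qquad\nu_i\text{ has total mass at most }K.\tag{2.1}$$

In particular, $K\ge1$. Write $\mu_i(y)=\int k_i(y\mid x)\,P(\mathrm dx)$. For data $y_1,\dots,y_n$, put $g_i=k_i(y_i\mid\cdot)$. The likelihood is

$$L=\prod_{i=1}^n\mu_i(y_i)=\prod_{i=1}^n\int g_i\,\mathrm dP.$$

An algorithm learns about the model through *draws* from $P$ and *evaluations* of single values $k_i(y\mid x)$. Running times refer to exact real arithmetic, with unit cost for draws, evaluations and uniform random numbers.

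**Example.** Condition (2.1) covers the following cases.

- Responses with at most $K$ categories, with $\nu_i$ the counting measure. This includes binary, polychotomous and interval censored data.
- A simulator with $K$ possible outputs, which takes a covariate and a random seed. The seed is the latent variable, and an evaluation is one run of the simulator.
- Continuous responses with densities $p_i(y\mid x)\le M_i(y)$, where $M_i$ is known and $\int M_i\le K$. Take $k_i=p_i/M_i$ and $\nu_i(\mathrm dy)=M_i(y)\,\mathrm dy$. This changes $L$ by a known factor.

**Definition 2.1.** Let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ be the eigenvalues of the operator on $L^2(P)$ with kernel

$$A(x,x')=\frac1n\sum_{i=1}^n\int k_i(y\mid x)k_i(y\mid x')\,\nu_i(\mathrm dy).$$

The *effective dimension* of the model is $\Gamma=\sum_l\log(1+n\lambda_l)$.

For categorical data, $A(x,x')$ is the average probability that $x$ and $x'$ produce the same response. Since $A(x,x)\le1$, we have $\sum_l\lambda_l\le1$ and $\Gamma\le n$. A functional of the same form is known as the information gain in Gaussian process regression (Srinivas et al., 2010).

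### 2.2 Estimating the likelihood

Draw a *pool* $x_1,\dots,x_N$ of $N\ge n$ independent points from $P$, independently of the data. Consider the $n\times N$ matrix with entries $g_i(x_j)$. Its normalised permanent

$$\hat L_{\rm perm}=\frac{(N-n)!}{N!}\sum_{j_1,\dots,j_n\text{ distinct}}\ \prod_{i=1}^ng_i(x_{j_i})$$

is unbiased for $L$. For $N=n$ and threshold responses, it is the importance weight of Christensen (2024).

We estimate it one row at a time. Let $U_1=\{1,\dots,N\}$. Step $i$ produces a number $\hat Z_i\ge0$ and an index $J_i\in U_i$, and sets $U_{i+1}=U_i\setminus\{J_i\}$. Write

$$u_i=|U_i|=N-i+1,\qquad Z_i=\frac1{u_i}\sum_{j\in U_i}g_i(x_j),\qquad\hat L=\prod_{i=1}^n\hat Z_i.$$

**Proposition 2.1.** *Fix the data. Suppose that, for all $i$ and all $j\in U_i$,*

$$\mathbb E[\hat Z_i\mathbb 1\{J_i=j\}\mid\text{pool, earlier steps}]=g_i(x_j)/u_i.\tag{2.2}$$

*Then $\mathbb E[\hat L\mid\text{pool}]=\hat L_{\rm perm}$, and so $\mathbb E\hat L=L$.*

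*Proof.* For distinct $j_1,\dots,j_n$, repeated use of (2.2) shows that $\hat L\,\mathbb 1\{J_1=j_1,\dots,J_n=j_n\}$ has conditional mean $\prod_ig_i(x_{j_i})/u_i$ given the pool. Sum over $j_1,\dots,j_n$. □

The *recycled estimator* $\hat L_{\rm rec}$ of Lee et al. (2019) takes $\hat Z_i=Z_i$ and draws $J_i$ with probabilities

$$g_i(x_j)/(u_iZ_i),\qquad j\in U_i,\tag{2.3}$$

or uniformly if $Z_i=0$. The next result is their second moment calculation, adapted to kernels which vary with $i$.

**Proposition 2.2.** *If the data are drawn from the model, then*

$$\mathbb E(\hat L_{\rm rec}/L)^2\le\prod_{i=1}^n\Big(1+\frac{K-1}{u_i}\Big).$$

*Proof.* Fix the data, sum over the values of $J_1,\dots,J_n$, and use exchangeability of the pool. This gives

$$\mathbb E\hat L_{\rm rec}^2=\mathbb E\prod_{i=1}^n\Big\{\frac{g_i(x_i)}{u_i}\sum_{j=i}^Ng_i(x_j)\Big\}.$$

Dividing by $L^2$ and averaging over the data replaces $g_i(x)g_i(x')$ by

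$$T_i(x,x')=\int_{\mu_i>0}\frac{k_i(y\mid x)k_i(y\mid x')}{\mu_i(y)}\,\nu_i(\mathrm dy).$$

We have $\int T_i(x,x')\,P(\mathrm dx)\le1$, and (2.1) gives $\int T_i(x,x)\,P(\mathrm dx)\le K$. The variable $x_i$ appears only in the first $i$ factors. Integrating out $x_1,\dots,x_n$ in this order therefore bounds the $i$th factor by $(K+u_i-1)/u_i$. □

### 2.3 Posterior inference

Now let $P$ and the $k_i$ depend on a parameter $\theta$ with prior $\pi$, the $\nu_i$ being fixed. The parameter may be $P$ itself. Let $\hat L_\theta$ be non-negative and unbiased for $L_\theta$, and define

$$e(y)=\int\mathbb E\,|\hat L_\theta/L_\theta-1|\ \pi(\mathrm d\theta\mid y).$$

The following observation explains why accuracy for data drawn from the model is the relevant requirement.

**Proposition 2.3.** *Suppose that, for $\pi$-almost every $\theta$, we have $\mathbb E|\hat L_\theta/L_\theta-1|\le\delta$ when the data are drawn under $\theta$. Then $\mathbb Ee(Y)\le\delta$ under the prior predictive distribution. Moreover, for given data $y$:*

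*(a) Replacing $L_\theta$ by $\hat L_\theta$ in an importance sampling estimate of the marginal likelihood $\pi(y)$ changes that estimate by at most $e(y)\pi(y)$ in mean absolute value.*

*(b) The stationary pseudo-marginal chain can be coupled with the stationary Metropolis–Hastings chain based on $L_\theta$ and the same proposal, so that they agree for $T$ steps with probability at least $1-3Te(y)$.*

*Proof.* The first assertion and (a) follow from Bayes' formula and Fubini's theorem. For (b), let $a(\theta,\theta')$ be the density, relative to a symmetric dominating measure, of a posterior draw $\theta$ followed by a proposal $\theta'$. Put $b(\theta,\theta')=a(\theta',\theta)$. Let $R$ and $R'$ be independent copies of $\hat L/L$ at $\theta$ and $\theta'$, with $0/0=1$.

At stationarity, the law of the current ratio is weighted by $R$. If both acceptance decisions use one uniform variable, they therefore differ with probability

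$$\iint\mathbb E\,\big|\min(aR,bR')-R\min(a,b)\big|.$$

The absolute value is at most $2a|R-1|+b|R'-1|$, so this probability is at most $3e(y)$. Take a union bound over the $T$ steps. □

## 3 Sparse permutation counting

The algorithm maintains a *dictionary* of $d$ vectors in $\mathbb R^N$. It consists of the constant vector and those rows of the matrix which have been selected for full evaluation. Let $U$ be the current index set, of size $u$, and let $V$ be the span of the dictionary restricted to $U$. The *residual* of a vector $g$ is

$$\rho(g)=\min_{v\in V}\frac1u\sum_{j\in U}\{g(j)-v(j)\}^2.$$

We place the indices at the leaves of a binary tree of depth $H=\lceil\log_2N\rceil$. Each node stores the Gram matrix of the dictionary over the members of $U$ below it. Because the constant vector is present, this includes counts and sums. Deleting an index takes $O(d^2H)$ operations, and adding a vector takes $O(Nd)$.

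### 3.1 Two sampling tools

The first tool is a form of balanced sampling. For related constructions and variance bounds, see Deville and Tillé (2004), Bansal (2019) and Harshaw et al. (2024). We prove the version we need, writing $w(h)=\sum_jw_jh(j)$.

**Lemma 3.1.** *Let $w$ be a probability vector on $s$ points. Let $\mathcal V$ be a space of functions on these points which contains the constants and has dimension at most $d$, and let $m\ge1$ be an integer. Given a basis of $\mathcal V$, one can draw in $O(s^4)$ operations a probability vector $W$ with at most $m+d$ non-zero entries such that*

$$\mathbb EW=w,\qquad W(v)=w(v)\ \text{ for }v\in\mathcal V,\qquad\operatorname{Var}W(h)\le\frac{2w(h^2)}m\ \text{ for all }h.$$

*Proof.* We first describe a move which shrinks the support. Suppose that the support has size $t>d$, and work in $L^2(w)$. Let $e_1,\dots,e_q$ be an orthonormal basis of $\mathcal V^\perp$, so that $q\ge t-d$. The projection $\Pi$ onto $\mathcal V^\perp$ has kernel $\Pi(a,b)=\sum_le_l(a)e_l(b)$. For points $a,b$ of the support, put

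$$f_{ab}=\Pi(a,\cdot)-\Pi(b,\cdot),\qquad\alpha_{ab}=\max f_{ab},\qquad\beta_{ab}=-\min f_{ab}.$$

Since $f_{ab}$ has mean zero, $\alpha_{ab}$ and $\beta_{ab}$ are positive unless $f_{ab}=0$, and $\alpha_{ab}\beta_{ab}\ge-f_{ab}(a)f_{ab}(b)$. Hence

$$\Lambda:=\sum_{a,b}w_aw_b\alpha_{ab}\beta_{ab}\ge\sum_{a,b}w_aw_b\{\Pi(a,a)-\Pi(a,b)\}\{\Pi(b,b)-\Pi(a,b)\}=q^2+q.$$

The cross terms vanish because $\Pi$ annihilates constants.

Choose $(a,b)$ with probability $w_aw_b\alpha_{ab}\beta_{ab}/\Lambda$, and drop the subscripts. Let $w'=w(1-f/\alpha)$ with probability $\alpha/(\alpha+\beta)$, and let $w'=w(1+f/\beta)$ otherwise. Then $w'$ is a probability vector with smaller support, it agrees with $w$ on $\mathcal V$, and it has mean $w$. Given $(a,b)$, the variance of $w'(h)$ is $\{\Pi h(a)-\Pi h(b)\}^2/(\alpha\beta)$. Consequently

$$\operatorname{Var}w'(h)=\frac{2\|\Pi h\|^2}\Lambda\le\frac{2w(h^2)}{(t-d)(t-d+1)}.$$

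Now, for $t=s,s-1,\dots,m+d+1$, make this move if the current support has size $t$, and otherwise do nothing. The successive vectors form a martingale, so each integrates $h^2$ to $w(h^2)$ on average. Summing the variances of the increments gives

$$\operatorname{Var}W(h)\le2w(h^2)\sum_{z>m}\frac1{z(z+1)}\le\frac{2w(h^2)}m.$$

Each move takes $O(s^3)$ operations. □

To avoid touching the whole pool, we apply this lemma down the tree, as in the recombination method of Litterer and Lyons (2012).

**Lemma 3.2.** *In $O\{H(mH+d)^4\}$ operations, one can draw a probability vector $W$ on $U$ with at most $m+d$ non-zero entries, such that $\mathbb EW$ is uniform and $\operatorname{Var}W(g)\le4\rho(g)/m$ for every $g$.*

*Proof.* Identify each non-empty node with the uniform distribution on the members of $U$ below it. Start with unit weight at the root. At each level, split the weights among the children so that the resulting mixture is unchanged. Then apply Lemma 3.1 with parameter $mH$, taking $\mathcal V$ to consist of the node averages of elements of $V$. At most $2(mH+d)$ nodes are involved at a time. At the leaves, apply Lemma 3.1 once more, with parameter $m$.

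The successive mixtures form a martingale and agree on $V$. We may therefore replace $g$ by $h=g-v$, where $v$ attains $\rho(g)$. By Jensen's inequality, the weighted mean of the squared node averages of $h$ has expectation at most $\rho(g)$ at every stage. The total variance is thus at most $H\cdot2\rho(g)/(mH)+2\rho(g)/m$. □

We call $W(g)$ a *balanced estimate*. The second tool detects a large residual from few evaluations. It uses volume sampling, for which see Dereziński and Warmuth (2018).

**Lemma 3.3.** *Suppose that $2d\le u$ and $0\le g\le1$. With at most $2d$ evaluations of $g$ and $O(d^3H)$ operations, one can toss a coin whose probability $p$ of heads satisfies $\rho(g)/2\le p\le\rho(g)$.*

*Proof.* Let $r=\dim V$, and let $Q$ be a $u\times r$ matrix whose orthonormal columns span $V$. Subscripts denote sets of rows. Draw an $r$-set $S_0\subseteq U$ with probability $\det(Q_{S_0})^2$, and add $r$ further indices uniformly without replacement to obtain $S$. By the Cauchy–Binet formula,

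$$\mathbb P(S)=\det(Q_S^\top Q_S)\Big/\binom{u-r}r.$$

Let $\mathrm{RSS}(S)\le2r$ be the residual sum of squares from regressing $g$ on $V$ using only the indices in $S$. Declare heads with probability $\mathrm{RSS}(S)/(2r)$.

Append the column $g$ to $Q$ to obtain $\tilde Q$. Then $\det(\tilde Q_S^\top\tilde Q_S)=\det(Q_S^\top Q_S)\,\mathrm{RSS}(S)$ and $\det(\tilde Q^\top\tilde Q)=u\rho(g)$. A second use of Cauchy–Binet gives

$$\mathbb E\,\mathrm{RSS}(S)=u\rho(g)\binom{u-r-1}{r-1}\Big/\binom{u-r}r=\frac{ru\rho(g)}{u-r}.$$

Thus $p=u\rho(g)/\{2(u-r)\}$, which lies in the stated range.

It remains to draw $S_0$. Choose its members one at a time, each with probability proportional to the squared distance of its row of $Q$ from the span of the rows already chosen (Hough et al., 2006). The normalising constants are $r,r-1,\dots,1$, so each ordering of $S_0$ has probability $\det(Q_{S_0})^2/r!$. The squared distance is a quadratic form in the dictionary values. Its sum below any node is therefore available from the stored Gram matrix, and each choice takes $O(d^2H)$ operations (compare Gillenwater et al., 2019). □

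We call this a *residual coin*.

### 3.2 The algorithm

The inputs are $K$, an accuracy $\delta\in(0,1)$ and a tuning constant $\gamma\ge1$. With $c_0$ a sufficiently large absolute constant, put

$$N=\Big\lceil\frac{c_0Kn}{\delta^2}\Big\rceil,\qquad m_d=\Big\lceil\frac{64}{\delta^2}(\gamma+d)\{1+\log(1+d/\gamma)\}^2\Big\rceil.$$

Draw the pool, and start with the constant vector as the only member of the dictionary. Step $i$, with current dictionary size $d_i$, is as follows.

1. *Pilot.* Repeatedly draw $j$ uniformly from $U_i$ and accept it with probability $g_i(x_j)$. Stop at the second acceptance, and let $G+1$ be the number of trials. The pilot *fails* if $N$ trials do not produce two acceptances.
2. *Test.* If the pilot did not fail, toss $G$ independent residual coins for row $i$.
3. *Full row.* If the pilot failed or some coin shows heads, evaluate $g_i$ on the whole pool and add this row to the dictionary. Set $\hat Z_i=Z_i$, and draw $J_i$ as in the recycled estimator.
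4. *Sparse row.* Otherwise, let $\hat Z_i$ be the average of $G$ independent balanced estimates with parameter $m_{d_i}$. Let $J_i$ be the first index accepted in the pilot.

Evaluated entries are stored, so no step uses more than $N$ evaluations. Since $d_i\le n$ and $N\ge3n$, we always have $2d_i\le u_i$ and $u_i\ge2N/3$.

**Theorem 3.1.** *Under (2.1), the estimator $\hat L=\prod_i\hat Z_i$ has the following properties.*

*(a) For every data set, $\hat L\ge0$, $\mathbb E\hat L=L$ and $\mathbb E\hat L^2\le(1+\delta^2/3)\,\mathbb E\hat L_{\rm rec}^2$.*

*(b) If the data are drawn from the model, then $\mathbb E(\hat L/L-1)^2\le\delta^2$.*

*(c) If the data are drawn from the model, the expected number of evaluations is at most*

$$C\,\frac{Kn}{\delta^2}\,(\gamma+\Gamma)\{1+\log(1+\Gamma/\gamma)\}^2,\tag{3.1}$$

*where $C$ is an absolute constant. The expected running time is at most $n$ times a fixed polynomial in $K$, $\gamma+\Gamma$, $1/\delta$ and $\log(1+n)$.*

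The expectations in (b) and (c) are over both the data and the algorithm. The bound (3.1) is $O(Kn\gamma/\delta^2)$ whenever $\gamma\ge\Gamma$. The choice $\gamma=1$ needs no knowledge of $\Gamma$, and the accuracy does not depend on this choice. We prove the theorem in the next two subsections.

### 3.3 The variance

Condition on the pool, the data and the earlier steps. Let $\rho_i$ be the residual of row $i$, and let $a_i$ be the probability that this row is added to the dictionary.

**Lemma 3.4.** *Suppose that $Z_i>0$. Then $J_i$ has the law (2.3) and is independent of $(\hat Z_i,d_{i+1})$. The pilot takes at most $2/Z_i$ trials on average, and some coin shows heads with probability at most $2\rho_i/Z_i$. Furthermore,*

$$\mathbb E[\hat Z_i\mid d_{i+1}]=Z_i,\qquad\operatorname{Var}\hat Z_i\le\frac{16a_i}{m_{d_i}}Z_i^2.\tag{3.2}$$

*Proof.* We omit the index $i$. Given the pattern of acceptances and rejections, an accepted index has the law (2.3). The coins and balanced estimates depend on the pilot only through this pattern. This proves the first claim. The conditional mean in (3.2) follows from Lemma 3.2.

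For the analysis, continue a failed pilot to its second acceptance, so that $G$ is always defined. Then $\mathbb P(G=t)=tZ^2(1-Z)^{t-1}$ for $t\ge1$. Hence $\mathbb E(G+1)=2/Z$ and, as in Haldane (1945), $\mathbb E(1/G)=Z$. If $p$ is the probability of heads for one coin, some coin shows heads with probability at most $p\,\mathbb EG\le2\rho/Z$.

For a lower bound on $a$, note that $G$ is at least the geometric waiting time $G_1$ for the first acceptance. Also $p\le\rho\le Z$, because $g^2\le g$. Therefore

$$a\ge1-\mathbb E(1-p)^{G_1}=\frac p{Z+p-Zp}\ge\frac p{2Z}\ge\frac\rho{4Z}.$$

Lemma 3.2 now gives

$$\operatorname{Var}\hat Z\le\frac{4\rho}{m_d}\,\mathbb E\frac1G=\frac{4\rho Z}{m_d}\le\frac{16aZ^2}{m_d}.\qquad\square$$

*Proof of Theorem 3.1(a) and (b).* If $Z_i=0$, the pilot fails and $\hat Z_i=0$. Together with Lemma 3.4, this verifies (2.2), so $\hat L$ is unbiased.

Since $\int_1^\infty z^{-1}(1+\log z)^{-2}\,\mathrm dz=1$, we have $\sum_{d\ge1}16/m_d\le\delta^2/4$. The function

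$$\Phi(d)=\prod_{d'\ge d}(1-16/m_{d'})^{-1}$$

therefore satisfies $1\le\Phi(d)\le(1-\delta^2/4)^{-1}\le1+\delta^2/3$. When the row is added, $\hat Z_i=Z_i$ and $\Phi$ is multiplied by $1-16/m_{d_i}$. Otherwise $\Phi$ is unchanged. By (3.2), conditionally on the earlier steps,

$$\mathbb E[\hat Z_i^2\Phi(d_{i+1})]\le Z_i^2\Phi(d_i)\Big\{a_i\Big(1-\frac{16}{m_{d_i}}\Big)+1-a_i+\frac{16a_i}{m_{d_i}}\Big\}=Z_i^2\Phi(d_i).$$

Fix the pool and a sequence $j=(j_1,\dots,j_n)$ of removed indices. These determine all the $Z_i$, and sequences with some $Z_i=0$ contribute nothing. For the others, iterating the last inequality and using the independence in Lemma 3.4 gives

$$\mathbb E[\hat L^2\mathbb 1\{J=j\}\mid\text{pool}]\le\Phi(1)\prod_{i=1}^nZ_i^2\,\frac{g_i(x_{j_i})}{u_iZ_i}.$$

Summed over $j$, the right side is $\Phi(1)\,\mathbb E[\hat L_{\rm rec}^2\mid\text{pool}]$. This proves (a).

For $c_0\ge4$, Proposition 2.2 gives $\mathbb E(\hat L_{\rm rec}/L)^2\le e^{\delta^2/4}\le1+\delta^2/3$. Since $(1+\delta^2/3)^2\le1+\delta^2$, part (b) follows. □

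### 3.4 The cost

In this subsection the data are drawn from the model. Let $\mathscr F_i$ be generated by the pool, $Y_1,\dots,Y_i$ and the first $i$ steps. Then $Y_i$ is independent of $\mathscr F_{i-1}$ and has density $\mu_i$. Put

$$Z_i(y)=\frac1{u_i}\sum_{j\in U_i}k_i(y\mid x_j).$$

Call step $i$ *good* if $Z_i(Y_i)\ge\mu_i(Y_i)/4$, and *bad* otherwise. If $G_i+1$ is the length of the pilot continued to its second acceptance, then

$$\mathbb E[(G_i+1)\mathbb 1\{i\text{ is good}\}\mid\mathscr F_{i-1}]\le\int_{\mu_i>0}\frac8{\mu_i(y)}\,\mu_i(y)\,\nu_i(\mathrm dy)\le8K.\tag{3.3}$$

Let $B_i$ be the number of bad steps up to $i$, and let $B=B_n$. We first show that removing indices rarely depletes the part of the pool which a later observation needs.

**Lemma 3.5.** *For each integer $p\ge1$ there is a constant $c_p\ge110$ such that $N\ge c_pKn$ implies $\mathbb E(1+B)^p\le2$.*

*Proof.* Fix $i$ and $y$ with $s=N\mu_i(y)>0$, and write $f=k_i(y\mid\cdot)$. Put

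$$S=\sum_{j=1}^Nf(x_j),\qquad S'=\sum_{l<i}f(x_{J_l})\mathbb 1\{l\text{ is good}\}.$$

By (2.3), for $j\in U_l$,

$$\mathbb P(l\text{ is good},\,J_l=j\mid\mathscr F_{l-1})\le\int\frac{4k_l(y'\mid x_j)}{u_l}\,\nu_l(\mathrm dy')\le\frac6N.$$

Each term of $S'$ thus lies in $[0,1]$ and has conditional mean at most $6S/N$. For $N\ge110n$, it follows that

$$\mathbb E[e^{S'}\mid\mathscr F_0]\le\{1+6(e-1)S/N\}^n\le e^{S/10}.$$

Since $S$ is a sum of independent variables in $[0,1]$ and has mean $s$,

$$\mathbb Ee^{S'-S}\le\mathbb Ee^{-0.9S}\le\exp\{-(1-e^{-0.9})s\}\le e^{-0.59s}.$$

Markov's inequality gives $\mathbb P(S-S'\le s/2)\le e^{-s/12}$.

Now $u_iZ_i(y)\ge S-S'-B_{i-1}$. Hence $Z_i(y)<\mu_i(y)/4$ forces $S-S'\le s/2$ or $B_{i-1}>s/4$. Let $b=\mathbb E(1+B)^p$, which is finite and at least one. By Hölder's inequality,

$$\mathbb E\big[(1+B_{i-1})^{p-1}\mathbb 1\{Z_i(y)<\mu_i(y)/4\}\big]\le be^{-s/(12p)}+\frac{4b}s\le\frac{(12p+4)b}{N\mu_i(y)}.$$

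Integrating against $\mu_i(y)\,\nu_i(\mathrm dy)$ yields

$$\mathbb E[(1+B_{i-1})^{p-1}\mathbb 1\{i\text{ is bad}\}]\le(12p+4)Kb/N.$$

At a bad step, $(1+B_i)^p-(1+B_{i-1})^p\le p2^{p-1}(1+B_{i-1})^{p-1}$. Summing over $i$, we obtain

$$b\le1+p2^{p-1}(12p+4)\frac{Kn}N\,b.$$

The right side is at most $1+b/2$ when $c_p$ is large enough. □

Next we bound the number $D$ of rows added to the dictionary. Selecting rows according to their residuals is the adaptive sampling principle of Deshpande and Vempala (2006), and the use of a determinant as a potential follows Cohen et al. (2016).

**Lemma 3.6.** *If $N\ge c_pKn$, then $\mathbb E(1+D)^p\le C_p(1+\Gamma)^p$, where $C_p$ depends only on $p$.*

*Proof.* Let $\phi(x)=(k_1(\cdot\mid x),\dots,k_n(\cdot\mid x))\in\bigoplus_iL^2(\nu_i)$, so that $\langle\phi(x),\phi(x')\rangle=nA(x,x')$. Let $\Sigma$ be the $N\times N$ matrix with entries $\langle\phi(x_j),\phi(x_{j'})\rangle/N$, and put $\hat\Gamma=\log\det(I+\Sigma)$.

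*Additions at good steps.* Fix $i_0\ge0$. For $i>i_0$, let $\chi_i$ indicate that step $i$ is good and some coin shows heads. Put

$$v_i=\frac{(g_i(x_1),\dots,g_i(x_N))^\top}{\sqrt{N\mu_i(Y_i)}}.$$

Let $\Delta_i$ be the squared Euclidean distance from $v_i$ to the span of $\{v_l:i_0<l<i,\ \chi_l=1\}$. These vectors are multiples of dictionary vectors, so $u_i\rho_i\le N\mu_i(Y_i)\Delta_i$. Lemma 3.4 gives

$$\mathbb E[\chi_i\mid\mathscr F_{i-1},Y_i]\le\frac{8\rho_i}{\mu_i(Y_i)}\le12\Delta_i.\tag{3.4}$$

Define

$$M_i=I+\sum_{i_0<l\le i,\ \chi_l=1}\frac{v_lv_l^\top}{12\Delta_l},$$

where the denominators are almost surely positive by (3.4). The matrix $M_{i-1}$ is the identity on the orthogonal complement of the span above. Hence $v_i^\top M_{i-1}^{-1}v_i\ge\Delta_i$, and each new term multiplies the determinant by at least $13/12$.

On the other hand, (3.4) implies

$$\mathbb E[M_n\mid\mathscr F_{i_0}]\preceq I+\sum_{i>i_0}\mathbb E[v_iv_i^\top\mid\mathscr F_0]\preceq I+\Sigma.$$

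As $\log\det$ is concave and increasing, and $\log(13/12)\ge1/13$, we conclude that $\mathbb E[\sum_{i>i_0}\chi_i\mid\mathscr F_{i_0}]\le13\hat\Gamma$.

By (3.3) and Markov's inequality, the conditional expected number of later good steps with a failed pilot is at most $8Kn/N\le1$. Let $D'$ count all additions at good steps. We have shown that, for every $i_0$, those after step $i_0$ have conditional mean at most $\kappa=1+13\hat\Gamma$ given $\mathscr F_{i_0}$. Write $\binom{D'}t$ as a sum over increasing $t$-tuples of steps, and sum repeatedly over the last index. This gives

$$\mathbb E\Big[\binom{D'}t\,\Big|\,\mathscr F_0\Big]\le\kappa^t\qquad(t\ge1).$$

Thus $\mathbb E(1+D')^p$ is at most a constant, depending on $p$, times $\mathbb E\kappa^p$.

*Moments of $\hat\Gamma$.* The operator $\hat\Omega=N^{-1}\sum_j\phi(x_j)\otimes\phi(x_j)$ has the same non-zero eigenvalues as $\Sigma$. Its mean $\Omega$ has the same non-zero eigenvalues as $nA$. Let $(e_l)$ be an orthonormal eigenbasis of $\Omega$, with eigenvalues $\omega_l$. Hadamard's inequality and concavity of the logarithm give

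$$\hat\Gamma\le\sum_l\log(1+\langle e_l,\hat\Omega e_l\rangle)\le\Gamma+\sum_{j=1}^N\psi(x_j),\qquad\psi(x)=\frac1N\sum_l\frac{\langle e_l,\phi(x)\rangle^2}{1+\omega_l}.$$

The $\psi(x_j)$ are independent and lie in $[0,1]$, since $\|\phi(x)\|^2\le n\le N$. Their sum has mean $\sum_l\omega_l/(1+\omega_l)\le\Gamma$, and hence has $p$th moment at most $(\Gamma+p)^p$. This bounds $\mathbb E\kappa^p$ as required. Finally, $D\le D'+B$, and Lemma 3.5 applies to $B$. □

*Proof of Theorem 3.1(c).* Choose $c_0$ so that Lemmas 3.5 and 3.6 hold for all $p\le11$. Bad steps and added rows together use at most $N(B+D)$ evaluations, which has mean $O\{N(1+\Gamma)\}$. Any other step uses at most

$$(G_i+1)(1+3d_i+m_{d_i})\le2(G_i+1)m_{d_i}.$$

Since $d_i$ is $\mathscr F_{i-1}$-measurable and at most $1+D$, inequality (3.3) bounds the mean total over these steps by $16Kn\,\mathbb Em_{1+D}$.

On $[1,\infty)$, the function $F(z)=z(1+\log z)^2$ is increasing and submultiplicative, and $F(z)\le2z^2$. Also $1+d/\gamma\le(1+\Gamma/\gamma)\{1+d/(\gamma+\Gamma)\}$. Therefore

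$$m_d\le\frac{65\gamma}{\delta^2}F\Big(1+\frac d\gamma\Big)\le\frac{130\gamma}{\delta^2}F\Big(1+\frac\Gamma\gamma\Big)\Big(1+\frac d{\gamma+\Gamma}\Big)^2.$$

Lemma 3.6 with $p=2$ now gives (3.1).

For the running time, each pilot trial, coin, balanced estimate or deletion in step $i$ takes $O\{(m_{d_i}H)^5\}$ operations. By (3.3), step $i$ has on average $O(K)$ of these, given $\mathscr F_{i-1}$, on the event that it is good. A bad step has $O(N)$ of them. Additions take $O\{N(1+D)^2\}$ operations in all. The expected running time is thus

$$O\big\{NH^5\,\mathbb E[(1+B)m_{1+D}^5]\big\}.$$

Since $m_d\le130(\gamma+d)^2/\delta^2$, Hölder's inequality and the two lemmas with $p=11$ complete the proof. □

**Remark.** By Proposition 2.1, $\hat L$ is conditionally unbiased for $\hat L_{\rm perm}$, so (b) also gives $\mathbb E\{(\hat L-\hat L_{\rm perm})/L\}^2\le\delta^2$. For $\gamma\ge\Gamma$ and data from the model, the algorithm therefore estimates the permanent while reading an expected fraction $O(\gamma/n)$ of the matrix.

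**Remark.** Posterior computation also visits parameters which fit the data badly, so a cap on the cost is useful. Let $\gamma\ge\Gamma$, and let $C_*=O(Kn\gamma/\delta^2)$ be the value of (3.1) at $\Gamma=\gamma$. Before each step, check whether more than $C_*/\delta$ evaluations have been used. If so, complete the remaining steps with $J_i$ uniform on $U_i$ and $\hat Z_i=g_i(x_{J_i})$.

This preserves (2.2). The resulting estimator $\hat L'$ is therefore unbiased, and it uses $O(Kn\gamma/\delta^3)$ evaluations on every data set. For data from the model, the event $E$ that the cap is reached has probability at most $\delta$. Both estimators are unbiased and they agree off $E$, so

$$\mathbb E\,|\hat L'-\hat L|/L\le2\,\mathbb E[\mathbb 1_E\hat L/L]\le4\delta.$$

Hence Proposition 2.3 applies to $\hat L'$ with $5\delta$ in place of $\delta$.

## 4 Examples

The effective dimension is controlled by any good finite-dimensional approximation of the kernels. The algorithm does not need to know the approximation.

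**Lemma 4.1.** *For a subspace $\mathcal H\subseteq L^2(P)$ of dimension at most $r$, put*

$$\tau(\mathcal H)=\frac1n\sum_{i=1}^n\int\operatorname{dist}\{k_i(y\mid\cdot),\mathcal H\}^2\,\nu_i(\mathrm dy).$$

*Then $\Gamma\le r\log(1+n)+n\tau(\mathcal H)$. If for every $r$ there is such a subspace with $\tau(\mathcal H)\le cr^{-b}$, where $b,c>0$ are fixed, then $\Gamma=O(n^{1/(1+b)})$.*

*Proof.* The number $\tau(\mathcal H)$ is the trace of $A$ compressed to $\mathcal H^\perp$, so it is at least $\sum_{l>r}\lambda_l$. This gives the first claim. Under the second hypothesis, $r\lambda_{2r}\le cr^{-b}$, and so $\lambda_l\le c'l^{-1-b}$ for all $l$. Therefore

$$\Gamma\le\int_0^\infty\log(1+c'nz^{-1-b})\,\mathrm dz=O(n^{1/(1+b)}).\qquad\square$$

**Corollary 4.1.** *Fix $K$, $\delta$ and a dimension $q$, and let the data be drawn from the model. With a suitable $\gamma$, the estimator of Theorem 3.1 has the following expected costs.*

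*(a) If $P$, $k_i$ and $\nu_i$ depend on neither $i$ nor $n$, it uses $o(n^2)$ evaluations.*

*(b) If $\mathcal X=[0,1]^q$ and the functions $k_i(y\mid\cdot)$ lie in a fixed Hölder ball of smoothness $\alpha>0$, it uses $O(n^{1+q/(q+2\alpha)})$ evaluations.*

*(c) Suppose that $\mathcal X=[0,1]^q$ and that each $k_i(y\mid\cdot)$ extends holomorphically to a fixed complex neighbourhood of the cube. Suppose that it is bounded there by $b_i(y)$, where $\int b_i^2\,\mathrm d\nu_i$ is uniformly bounded. Then the estimator uses $O\{n(\log n)^{q+1}\}$ evaluations and $n(\log n)^{O(1)}$ time.*

*The constants in (b) and (c) do not depend on $P$.*

*Proof.* In (a), the $\lambda_l$ are fixed and summable, so $\Gamma/n\to0$ by dominated convergence. In (b), piecewise Taylor polynomials on a regular grid give $\tau(\mathcal H)=O(r^{-2\alpha/q})$. In (c), truncating the Chebyshev expansion at degree $\ell$ in each variable gives uniform error $O\{b_i(y)e^{-c\ell}\}$ for some $c>0$. Taking $\ell$ to be a large multiple of $\log n$ gives $\Gamma=O\{(\log n)^{q+1}\}$. In each case, let $\gamma$ be one plus the bound on $\Gamma$. □

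Part (a) includes i.i.d. covariates, which can be absorbed into the response without changing $K$. Part (c) includes multinomial logit and ordered probit models with bounded covariates and compactly supported random coefficients. It also includes Gaussian location mixtures with fixed variance and compactly supported mixing distribution. Because the constants do not depend on $P$, Proposition 2.3 applies at these costs under every prior on distributions with the given support.

**Remark.** Suppose that the responses lie in a fixed finite set and that $k_i(y\mid x)=k(y\mid x,t_i)$, with $t_i\in[0,1]^q$. Parts (b) and (c) remain true if the smoothness is imposed on $t$, uniformly in $x$. One expands in $t$ and lets $\mathcal H$ be spanned by the coefficients. The latent space may then be infinite-dimensional.

**Remark.** For interval censoring on the line with known endpoints, the kernel is not a black box and no dictionary is needed. After sorting the pool, the tree of counts computes $Z_i$ and draws from (2.3) in $O(\log N)$ operations. By Proposition 2.2, the recycled estimator then attains mean squared relative error $\delta^2$ in $O(N\log N)$ time, with $N=O(Kn/\delta^2)$.

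## 5 Lower bounds

In this section an algorithm may be biased, may know $P$, and may evaluate $k_i(y\mid x)$ at any adaptively chosen $(i,y,x)$. We call it *$\delta$-accurate* on a class of models if $\mathbb E|\hat L/L-1|\le\delta$ for each model in the class, with data drawn from that model.

**Lemma 5.1.** *Fix $P$ and a partition of $\mathcal X$ into $r\ge4$ cells. Let $\xi_{il}$, for $i\le n$ and $l\le r$, be independent Bernoulli$(\eta)$ bits, where $0<\eta\le1/2$. Consider a random binary response model in which, for $x$ in cell $l$, the law $k_i(\cdot\mid x)$ is determined by $x$ and $\xi_{il}$. Suppose that switching $\xi_{il}$ from $0$ to $1$ changes $\mu_i(y)$ by $\pm s$, where $s>0$ and the sign depends only on $(i,l,y)$.*

*If the data are drawn from this random model, every algorithm making at most $nr/4$ evaluations satisfies*

$$\mathbb P(|\log\hat L-\log L|\le t)\le\frac{1+2t/s}{\sqrt{\eta nr}}\qquad(t>0).$$

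*Proof.* Reveal each $X_i$ and the bit of row $i$ for the cell containing $X_i$. Given these, the data are independent of all other bits. Each evaluation reveals at most one further bit. Condition on the data, on everything revealed and on the algorithm's own randomness. Then $\hat L$ is fixed, while $M\ge nr/2$ bits remain independent Bernoulli$(\eta)$ variables.

Generate each remaining bit by making it a fair coin with probability $2\eta$, and zero otherwise. Condition on the set of fair coins, whose size $M'$ is binomial. Relabel their values so that switching any of them from $0$ to $1$ raises the corresponding $\mu_i(Y_i)$ by $s$. Since $\mu_i\le1$, such a switch raises $\log L$ by at least $s$.

We now use the antichain argument of Erdős (1945). The configurations with $|\log\hat L-\log L|\le t$ contain no chain with more than $1+2t/s$ elements. They are therefore a union of at most that many antichains. By Sperner's theorem, each antichain has probability at most

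$$2^{-M'}\binom{M'}{\lfloor M'/2\rfloor}\le(M'+1)^{-1/2}.$$

Finally, $\mathbb E(M'+1)^{-1/2}\le\{\mathbb E(M'+1)^{-1}\}^{1/2}\le(2\eta M)^{-1/2}$. □

**Theorem 5.1.** *There are absolute constants $c,\delta_0>0$ such that the following statements hold for $0<\delta\le\delta_0$.*

*(a) Let $4\log(1+n)\le\gamma\le n$, and consider the binary response models with $k_i\in\{0,1\}$ and $\Gamma\le\gamma$. Every algorithm which is $\delta$-accurate on this class makes on average at least $cn\gamma/\delta^2$ evaluations for some model in it.*

*(b) Fix $\delta$, $q$ and $\alpha$. Consider the binary response models with $P$ uniform on $[0,1]^q$ and all $k_i(y\mid\cdot)$ in the unit Hölder ball of smoothness $\alpha$. Every algorithm which is $\delta$-accurate on this class makes on average $\Omega(n^{1+q/(q+2\alpha)})$ evaluations for some model in it.*

*Proof.* Let $\delta_0\le1/16$. In each part we construct a random model as in Lemma 5.1 which belongs to the class with probability at least $7/8$.

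Suppose that a $\delta$-accurate algorithm makes on average at most $nr/32$ evaluations for every model in the class. Stop it before it exceeds $nr/4$ evaluations. For a model in the class, Markov's inequality shows that it is stopped with probability at most $1/8$, and that its unstopped output has $|\hat L/L-1|>8\delta$ with probability at most $1/8$. The stopped algorithm thus achieves $|\log\hat L-\log L|\le16\delta$ with overall probability at least $5/8$. This contradicts Lemma 5.1 provided that

$$\frac{1+32\delta/s}{\sqrt{\eta nr}}\le\frac12.\tag{5.1}$$

(a) Let $P$ be uniform on $\{1,\dots,r\}$, with $r$ even. In row $i$, let the response to $x$ be $\mathbb 1\{x\le r/2\}$, reversed when $\xi_{ix}=1$. Then $s=1/r$. Put $\gamma'=\gamma/32$ and $\eta=\gamma'/n$.

Let $\bar\xi$ be the average of all the bits. Apply Lemma 4.1 to the span of the indicators of the two halves of $\{1,\dots,r\}$. This gives

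$$\Gamma\le2\log(1+n)+2n\bar\xi.$$

The first term is at most $\gamma/2$ and the second has mean $\gamma/16$. Hence $\mathbb P(\Gamma>\gamma)\le1/8$.

Take $r$ to be the largest even integer not exceeding $\gamma'/(128\delta)^2$. The left side of (5.1) is

$$(\gamma'r)^{-1/2}+32\delta\sqrt{r/\gamma'}\le(\gamma'r)^{-1/2}+\tfrac14.$$

Since $\gamma'\ge(\log2)/8$, a small enough $\delta_0$ ensures that $r\ge4$, $\gamma'r\ge16$ and $r\ge\gamma'/\{2(128\delta)^2\}$. Then (5.1) holds, and the resulting lower bound $nr/32$ is of order $n\gamma/\delta^2$.

(b) We use bump functions, as in the lower bounds for integration of Bakhvalov (1959). Divide the cube into $r=\ell^q$ congruent cubes with lower corners $z_l$. Fix a smooth, non-negative, non-zero function $\varphi$ with compact support in $(0,1)^q$, and put

$$k_i(1\mid x)=\frac12+a\ell^{-\alpha}\sum_l\xi_{il}\,\varphi\{\ell(x-z_l)\},\qquad\eta=\frac12.$$

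For a small constant $a>0$, every such model belongs to the class. Here $s=a\ell^{-\alpha-q}\int\varphi$, so the left side of (5.1) is $O(\ell^{\alpha+q/2}/\sqrt n)$. Thus (5.1) holds for large $n$ with $\ell=\lfloor c'n^{1/(q+2\alpha)}\rfloor$ and a small constant $c'>0$. The lower bound $nr/32$ has the stated order. □

Combining Theorems 3.1 and 5.1(a), for fixed $K\ge2$ and the stated ranges of $\gamma$ and $\delta$, the minimax expected number of evaluations over models with $\Gamma\le\gamma$ is

$$\Theta(n\gamma/\delta^2),$$

whether or not the estimator is required to be non-negative and unbiased. Part (b) shows that the exponent in Corollary 4.1(b) is also sharp.

## 6 Discussion

Unbiasedness and the comparison with the recycled estimator hold for every data set. The bounds on relative error and cost are averages over data drawn from the model. Some restriction of this kind is necessary for permanent-based estimators. For example, when all rows of the matrix coincide, Lee et al. (2019) show that even the exact permanent generally needs a pool of order $n^2$ to have bounded relative variance. Our results also concern a single likelihood estimate. Proposition 2.3 transfers the behaviour of a sampler based on the true likelihood, but it does not make that sampler fast.

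Optimality has been proved for the number of evaluations with $K$ fixed. We have not shown that the dependence on $K$ is sharp. The arithmetic overhead is a polynomial of high degree in $\Gamma$, so the running time is shown to be nearly linear only when $\Gamma$ is small, as it is for analytic kernels. The constants are not optimised, and we have not studied the method numerically.

Finally, the kernels are fixed in advance. In sensitivity testing, each threshold is often chosen from earlier responses. The estimator remains unbiased for such designs, but Lemmas 3.5 and 3.6 would need a different argument.
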